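\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{theoremA}{Theorem~\ref{t:main}}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{question}[definition]{Question}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FD}{\dim_{\mathrm{fun}}}
\newcommand{\VC}{\dim_{\mathrm{VC}}}
\newcommand{\PD}{\dim_{\mathrm{P}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{On Functional Dimension and the Pseudodimension of Tensor Networks}
\author{Claude}
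\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor network with $N$ parameters and $|V|$ cores defines a class of predictors whose pseudodimension is $O(N\log|V|)$. Khavari and Rabusseau \cite{KR}, who proved this bound, asked whether the logarithm can be removed. We show that it cannot, and we find the leading term. For the CP, tensor train, tensor ring, hierarchical Tucker and PEPS formats of order $p$ with fixed local dimensions, the VC dimension and the pseudodimension are both asymptotic to $\log_2 p$ times the \emph{functional dimension}. We also determine their order of magnitude when the ranks grow with $p$, and we treat completion of tensor trains. The main lower bound amplifies the local shattering argument of Grigsby and Lindsey \cite{GL}.
\end{abstract}

\section{Introduction}

Recall that a \emph{linear model} on tensors of order $p$ assigns to an input $z\in(\R^d)^{\otimes p}$ the prediction $\langle W,z\rangle$. The weight tensor $W$ has $d^p$ entries, too many to store or to learn. One therefore requires it to be the contraction of a network of small tensors, called \emph{cores}, and trains the cores instead, cf.\ \cite{CSS,SS}. The number of samples needed is then governed by the VC dimension $\VC$ for classification, and by the pseudodimension $\PD$ for regression. How large are they?

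Khavari and Rabusseau \cite[Thm.~2]{KR}, extending an argument for low-rank matrices \cite{SAJ}, proved that a network with $N$ parameters and vertex set $V$ satisfies
\begin{equation}\label{eq:KR}
\VC\le \PD\le 2N\log(12|V|).
\end{equation}
(All logarithms are to base $2$.) This is still the estimate used in applications, e.g.\ \cite{HR,NF}. None of the lower bounds in \cite{KR} exceeds $N$, and some are smaller by a factor of $p$. That paper leaves open whether the logarithm in \eqref{eq:KR} is needed, and asks for better lower bounds for the CP, tensor train and tensor ring formats.

The purpose of this paper is to answer these questions with a tool from the study of ReLU networks. The \emph{functional dimension} $\FD$ of \cite{GLMW} is the largest rank of the Jacobian, with respect to the parameters, of the outputs on a finite batch of inputs. Grigsby and Lindsey \cite{GL} showed that the outputs on a batch of full rank are part of a local coordinate system on parameter space, so that the batch is pseudo-shattered in every neighborhood of the parameter. (Earlier lower bounds by local shattering appear in \cite{LBW,ECPL}.) They thereby placed a local pseudodimension between two ranks of the Jacobian: its rank over the ring of polynomials in the parameters, and its rank over $\R$.

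For the standard tensor formats, these two ranks are $\FD$ and $d^p$. We locate the global pseudodimension within this gap.

\begin{theoremA}
Fix a leg dimension $d\ge2$ and a rank $r\ge1$. Let $W_p$ be the CP, tensor train, tensor ring, hierarchical Tucker or PEPS family of order $p$. As $p\to\infty$,
\[\VC(W_p)\sim\PD(W_p)\sim\FD(W_p)\,\log p.\]
\end{theoremA}

\noindent For example, a tensor train has about $pdr^2$ parameters, and its VC dimension is asymptotic to $p(d-1)r^2\log p$. Thus the logarithm is present, and the redundant parameters do not contribute to the leading term.

We also let $d$ and $r$ grow. The last column below gives the order of both $\VC$ and $\PD$, up to absolute constants (Theorem \ref{t:uniform}).

\begin{center}
\begin{tabular}{llll}
format & range & lower bound of \cite{KR} & true order\\ \hline
rank one & & $p(d-1)$ & $pd\log p$\\
CP & $r\le d^{\lfloor p/2\rfloor}$ & $dr$ & $pdr\log p$\\
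Tucker & $r\le d$ & $r^p$ & $r^p+pdr\log p$\\
train, ring & $r\le d^{\lfloor p/3\rfloor}$ & $dr^2$; $\Omega(pdr^2)$ if $r=d$ & $pdr^2\log p$
\end{tabular}
\end{center}

Local shattering extracts one bit from each functional dimension. The main step here is to extract $\log m$ bits from each when $m$ families are multiplied together.

\begin{theorem*}[Informal version of Theorem \ref{t:product}]
For large $m$, a tensor product of $m$ families of functional dimension greater than $k$ has VC dimension at least $km(\log m+\log\log m-4)$.
\end{theorem*}

\noindent Nothing about the factors is used except the rank of a Jacobian. This lets us prove Theorem \ref{t:main} for PEPS without computing their functional dimension. Logarithmic factors are known to be necessary for other classes, such as threshold networks \cite{Maass} and unions of concepts \cite{EA}. The difficulty in our setting is that the output is linear in each core, so it changes sign at most once as any one parameter varies.

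The sections have the following contents.
\begin{itemize}
\item Section \ref{s:families} sets up tensor families and their dimensions.
\item Section \ref{s:parity} studies a model family, the product of $m$ linear factors.
\item Section \ref{s:lower} finds copies of that family inside any tensor product.
\item Section \ref{s:upper} proves two refinements of \eqref{eq:KR}.
\item Section \ref{s:main} combines these bounds to prove Theorem \ref{t:main}.
\item Section \ref{s:uniform} treats growing ranks, and Section \ref{s:entries} treats completion.
\end{itemize}

\section{Tensor families and associated dimensions}\label{s:families}

\subsection{Preliminary definitions}

\begin{definition}[tensor family, evaluation map]
A \emph{tensor family} is a polynomial map $W:\Omega=\R^D\to U$ into a Euclidean space. The function associated to $\theta\in\Omega$ is $F_\theta(z)=\langle W(\theta),z\rangle$, for $z\in U$. The \emph{evaluation map} of a batch $Z=(z_1,\dots,z_M)$ is $E_Z(\theta)=(F_\theta(z_1),\dots,F_\theta(z_M))$.
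\end{definition}

\begin{definition}[VC dimension, pseudodimension]
A batch $Z$ is \emph{pseudo-shattered} if there are thresholds $t_1,\dots,t_M$ such that every element of $\{\pm1\}^M$ equals $(\sgn(F_\theta(z_j)-t_j))_j$ for some $\theta$. It is \emph{shattered} if one can take all $t_j=0$. The largest sizes of such batches are $\PD(W)$ and $\VC(W)$, respectively.
\end{definition}

\begin{remark}\label{r:closure}
As in \cite{GL}, we put $\sgn(0)=0$. Both dimensions then depend only on the closure of $\im W$. Assigning $0$ to one side does not change $\PD$, since the thresholds can be moved slightly, and it gives a VC dimension between our $\VC$ and $\PD$. Our bounds on these two quantities therefore cover that convention too.
\end{remark}

\begin{definition}[functional dimension]
The \emph{functional dimension} $\FD(W)$ is the maximum rank of the Jacobian $\mathbf JE_Z|_\theta$ over all batches $Z$ and parameters $\theta$.
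\end{definition}

This is the generic rank of $\mathbf JW$. It equals the dimension of $W(\Omega')$ for every nonempty open semialgebraic $\Omega'\subseteq\Omega$, and the dimension of the Zariski closure of $\im W$. We use the standard properties of semialgebraic dimension freely; see \cite{BCR}.

Write $W'\preceq W$ if $\im W'$ is contained in a linear image of $\im W$. All three dimensions are monotone for $\preceq$; for $\VC$ and $\PD$, apply the adjoint map to the batch. The \emph{tensor product} $W_1\otimes\dots\otimes W_m$ is the family $(\theta_1,\dots,\theta_m)\mapsto W_1(\theta_1)\otimes\dots\otimes W_m(\theta_m)$.

\subsection{Tensor networks as tensor families}

A \emph{tensor network} is a finite graph with ordinary edges (\emph{bonds}) and dangling edges (\emph{legs}), each with a given dimension. A vertex carries a \emph{core}, an array of parameters with one index for each incident edge. The tensor $W(\theta)$ is obtained by multiplying the cores and summing over the bond indices. Indices start at $0$. Fixing the leg index of a core gives a \emph{slice}. To \emph{pin} a bond is to require the two adjacent cores to vanish unless its index is $0$. This has the effect of deleting the bond.

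\begin{example}[the standard formats]
In each case there are $p$ legs of dimension $d$, and all bonds have dimension $r$.
\begin{itemize}
\item A \emph{lattice network} lives on the box $\{1,\dots,n\}^\nu$ or the torus $(\mathbb Z/n)^\nu$, with one leg at each of the $p=n^\nu$ vertices. For $\nu=1$ these are the \emph{tensor train} and the \emph{tensor ring}. For fixed $\nu\ge2$ they are called \emph{PEPS}.
\item The \emph{hierarchical Tucker} network is the perfect binary tree with $p=2^h$ leaves and one leg at each leaf.
\item The \emph{Tucker} network is the star with $p$ leaves and one leg at each leaf.
\item The \emph{CP} family is $\sum_{a<r}w_{a,1}\otimes\dots\otimes w_{a,p}$. Its cores are the $p$ matrices $(w_{a,i})_{a<r}$.
\end{itemize}
Each family is linear in each core and contains all rank one tensors.
\end{example}

The following standard device gives access to a bond through the legs.

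\begin{lemma}[readers]\label{l:reader}
Consider a path of $b\ge1$ cores with legs of dimension $d$ and bonds of dimension $r\le d^b$, with one more bond left open at one end. The cores can be chosen so that each basis vector $e_\alpha\in\R^r$ is obtained on the open bond by fixing the leg indices suitably.
\end{lemma}

\begin{proof}
Let $S$ be the cyclic shift of $\R^r$. Give core $j$, for $0\le j<b$, the slices $S^{sd^j}$, $0\le s<d$, and absorb the vector $e_0$ into the core at the closed end. Take the leg indices to be the base $d$ digits of $\alpha$.
\end{proof}

\section{Shattering by products of linear factors}\label{s:parity}

Pairing the rank one tensors $\bigotimes_i(1,x_i)$ and $\bigotimes_i(-t_i,1)$ gives $\prod_i(x_i-t_i)$. This is our model family.

\begin{definition}
Let $\beta(m)$ be the largest number of points $t\in[0,1)^m$ shattered by the functions $t\mapsto\prod_{i=1}^m(x_i-t_i)$, $x\in(0,1)^m$. Put $\beta(0)=0$.
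\end{definition}

\begin{proposition}\label{p:beta}
For all sufficiently large $m$,
\[\beta(m)\ge m(\log m+\log\log m-4).\]
Moreover, $\beta(m)\ge c\,m\log(2m)$ for all $m\ge1$, with $c>0$ absolute.
\end{proposition}

Random points will realize a fair fraction of all sign patterns, and a few more factors will supply the rest. The second step is the doubling argument used to construct linear covering codes \cite{CHLL}.

\begin{proof}
Let $M,n$ be positive integers with
\begin{equation}\label{eq:Mn}
M\le n\log(M/8).
\end{equation}
Choose $t^{(1)},\dots,t^{(M)},x,x'$ independently and uniformly in $(0,1)^n$. Let $s(x)\in\{\pm1\}^M$ be the sign pattern of $x$ on these points. Given $x$ and $x'$, the patterns $s(x)$ and $s(x')$ agree in each coordinate independently with probability $(1+\rho)/2$, where
\[\rho=\prod_{i=1}^n\bigl(1-2|x_i-x_i'|\bigr).\]
The variable $|x_i-x_i'|$ has density $2(1-u)$, whose values at $u$ and $1-u$ sum to $2$. Hence the absolute value of each factor of $\rho$ is uniform on $[0,1]$, and $\mathbb E|\rho|^w=(w+1)^{-n}$. It follows that
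\begin{equation}\label{eq:collision}
\Pr[s(x)=s(x')]\le 2^{-M}\sum_{w=0}^M\binom Mw(w+1)^{-n}.
\end{equation}

We claim that every term of the sum is at most $1$. This is clear for $w=0$. For $w\ge M/8$, \eqref{eq:Mn} gives $(w+1)^n\ge2^M$. For $1\le w<M/8$, put $y=\log(M/w)>3$. Then
\[M\le n(\log w+y-3)\le n(y-2)\log(w+1).\]
Using $\binom Mw\le(eM/w)^w$ and $y^2-4\le2^y$, we get
\[\log\binom Mw\le M2^{-y}(y+2)\le \frac{y^2-4}{2^y}\,n\log(w+1)\le n\log(w+1),\]
which proves the claim. So for some choice of the $t^{(j)}$, the probability in \eqref{eq:collision} is at most $(M+1)2^{-M}$. By the Cauchy--Schwarz inequality, the set $\Pi\subseteq\{\pm1\}^M$ of realized patterns has density at least $1/(M+1)$.

Given $v\in\{\pm1\}^M$, append to $t^{(j)}$ a new coordinate, equal to $1/2$ if $v_j=-1$ and to $0$ otherwise. The new set of patterns is $\Pi\cup v\Pi$. If the complement of $\Pi$ has density $\mu$, the complement of $\Pi\cup v\Pi$ has density $\mu^2$ on average over $v$. After $j$ well-chosen steps, the missing patterns therefore have density at most $\exp(-2^j/(M+1))$. This is less than $2^{-M}$ once $2^j\ge(M+1)^2$. Thus \eqref{eq:Mn} implies
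\[\beta\bigl(n+\lceil2\log(M+1)\rceil\bigr)\ge M.\]

Now take $M=\lceil m(\log m+\log\log m-4)\rceil$ and $n=m-\lceil2\log(M+1)\rceil$. For large $m$ we have $M\ge m\log m$, so
\[n\log(M/8)\ge(m-O(\log m))(\log m+\log\log m-3)\ge M.\]
This proves the first statement. The second follows because the $m$ points $\frac12e_i$ are always shattered.
\end{proof}

\section{Lower bounds from batches of full rank}\label{s:lower}

The next lemma is the mechanism of \cite[Props.~4.1 and 5.2]{GL}. Because our functions are linear in the input, the small neighborhood obtained there can be magnified.

\begin{lemma}\label{l:open}
If $\FD(W)>k\ge0$, there is a batch $Z=(z_0,\dots,z_k)$ such that $E_Z(\Omega)\supseteq\{1\}\times[0,1]^k$.
\end{lemma}

\begin{proof}
Choose a parameter and a batch of $k+1$ inputs for which the Jacobian has independent rows. Then $E_Z$ is a submersion at that parameter, so its image contains a neighborhood of some point $y\ne0$. The composite of $E_Z$ with a linear automorphism of $\R^{k+1}$ is the evaluation map of another batch. Use an automorphism sending $y$ to $e_0$, followed by a large dilation of the last $k$ coordinates.
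\end{proof}

\begin{theorem}[Amplification]\label{t:product}
Let $W=W_1\otimes\dots\otimes W_m$, where $\FD(W_i)>k_i\ge0$, and put $m_a=\#\{i:k_i\ge a\}$. Then
\[\FD(W)\ge\sum_ik_i,\qquad \VC(W)\ge\sum_{a\ge1}\beta(m_a).\]
In particular, $\VC(W)\ge k\beta(m)$ if all $k_i=k$.
\end{theorem}

\begin{proof}
Let $(z_{i,0},\dots,z_{i,k_i})$ be the batch given by Lemma \ref{l:open} for $W_i$. For any numbers $x_{i,a}\in(0,1)$, $1\le a\le k_i$, there is a parameter at which $W_i$ takes the value $1$ on $z_{i,0}$ and $x_{i,a}$ on $z_{i,a}$, for all $i$ and $a$.

Start from the input $\bigotimes_iz_{i,0}$. Replacing its $i$th factor by $z_{i,a}$ gives an input on which $W$ takes the value $x_{i,a}$. So a linear image of $\im W$ contains a cube of dimension $\sum k_i$.

Next fix $a$, and replace the $i$th factor by $z_{i,a}-t_iz_{i,0}$ for every $i$ with $k_i\ge a$. On this input $W$ takes the value
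\[\prod_{i:\,k_i\ge a}(x_{i,a}-t_i).\]
Some $\beta(m_a)$ such inputs are shattered by varying $(x_{i,a})_i$. Different values of $a$ involve disjoint sets of variables, so the union of these batches is shattered.
\end{proof}

This already shows that no choice of graph avoids the logarithm.

\begin{corollary}\label{c:anygraph}
A tensor network with a leg of dimension at least $2$ at every vertex has $\VC\ge\beta(|V|)$. If its cores have bounded size, then \eqref{eq:KR} is sharp up to a constant factor.
\end{corollary}

\begin{proof}
Pin all bonds and apply Theorem \ref{t:product} with $k=1$.
\end{proof}

\section{Upper bounds on the pseudodimension}\label{s:upper}

We use two counting results.
\begin{itemize}
\item (Warren \cite[Thm.~2]{Warren}.) The complement of the zero sets of $s\ge n$ polynomials of degree at most $\delta$ on $\R^n$ has at most $2(4e\delta s/n)^n$ connected components.
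\item (Barone--Basu \cite{BB}.) Let $X\subseteq\R^n$ be a real algebraic set of dimension at most $k$, defined by polynomials of degree at most $\delta_0$, and let $\delta\ge2\delta_0$. Then $s$ polynomials of degree at most $\delta$ realize at most $C^n\delta_0^{n-k}\delta^k\sum_{j\le k}\binom{s+1}j$ sign conditions on $X$, with $C$ absolute.
\end{itemize}

Our first bound replaces $\log|V|$ by the entropy of the core sizes, the quantity that governs the multihomogeneous B\'ezout number.

\begin{theorem}\label{t:entropy}
Suppose that the $N$ parameters of $W$ are divided into groups of sizes $N_v$, $v\in V$, and that $W$ is affine in each group. Put $H=\sum_v\frac{N_v}N\log\frac N{N_v}\le\log|V|$. Then
\[\PD(W)\le N\bigl(H+\log(H+1)+8\bigr).\]
\end{theorem}

\begin{proof}
Suppose that $M$ inputs are pseudo-shattered. After rescaling the parameters, we may take the $2^M$ witnesses in $(-1,1)^N$. For each parameter $\theta_j$ in group $v$, substitute $\theta_j=T_{N_v}(y_j)$, where $T_w$ is the Chebyshev polynomial of degree $w$. The functions $F_\theta(z_i)-t_i$ become $M$ polynomials in $y$ of degree at most $\sum_vN_v=N$. Add to them the $N$ polynomials $T'_{N_v}(y_j)$.

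The polynomial $T_w$ takes each value in $(-1,1)$ at $w$ distinct real points. These are not zeros of $T_w'$, and they are separated by zeros of $T_w'$. So each witness has $\prod_vN_v^{N_v}=N^N2^{-NH}$ preimages, and all preimages of all witnesses lie in different components of the complement of the zero sets. Warren's bound gives
\[2^MN^N2^{-NH}\le2\bigl(4e(M+N)\bigr)^N.\]
With $\lambda=M/N$, this implies $\lambda-\log(1+\lambda)\le H+\log(8e)$. The left side increases for $\lambda\ge1$. At $\lambda=H+\log(H+1)+8$ we have $1+\lambda\le9(H+1)$, so the left side is at least $H+8-\log9>H+\log(8e)$.
\end{proof}

\begin{remark}
Theorem \ref{t:entropy} has the right order for every list of sizes $N_1\ge N_2\ge\dots\ge2$. Indeed, for the network with no bonds, Theorem \ref{t:product} gives $\VC\ge c\sum_i(N_i-1)\log(2i)$. Gibbs' inequality with the weights $1/(2i^2)$ gives $N(1+H)\le2\sum_iN_i\log(2i)$.
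\end{remark}

The second bound discounts parameters that are redundant within blocks of bounded size.

\begin{proposition}\label{p:blocks}
Fix a tensor family $B'$ with $\FD(B')\ge1$. Suppose that
\[\im W_p\subseteq P_p\bigl((\im B')^m\times\R^{D'}\bigr),\]
where $P_p$ is a polynomial map of degree at most $2p$, $m=\Theta(p)$ and $D'=O(p)$. Put $K=m\FD(B')+D'$. Then $\FD(W_p)\le K$ and $\PD(W_p)\le(1+o(1))K\log p$.
\end{proposition}

\begin{proof}
Let $Y$ be the Zariski closure of $\im B'$. The set $X=Y^m\times\R^{D'}$ has dimension $K=\Theta(p)$, which proves the first claim. It lies in a space of dimension $O(p)$ and is defined by equations whose degree does not depend on $p$. If $M\ge K$ inputs are pseudo-shattered and $p$ is large, the Barone--Basu bound gives
\[2^M\le2^{O(p)}(2p)^K\bigl(e(M+1)/K\bigr)^K.\]
Hence $\lambda=M/K$ satisfies $\lambda\le\log p+\log\lambda+O(1)$, and so $\lambda\le(1+o(1))\log p$.
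\end{proof}

\section{Asymptotics of the pseudodimension for the standard formats}\label{s:main}

We can now prove the main theorem. The plan is to give up a small fraction of the cores so that the rest split into independent blocks. A splitting of this kind underlies the lower bound for trains with $r=d$ in \cite{KR}.

\begin{theorem}\label{t:main}
Fix $d\ge2$ and $r\ge1$. Let $W_p$ be the CP family, the hierarchical Tucker family, or a lattice family with $\nu$ fixed. As $p\to\infty$,
\[\VC(W_p)\sim\PD(W_p)\sim\FD(W_p)\,\log p.\]
\end{theorem}

\begin{proof}
\emph{The CP family.} Put $b=\lceil\log_dr\rceil$. Let the first $b$ factors of the $a$th summand be the basis vectors that spell $a$ in base $d$. Then $W_p$ contains $r$ independent rank one tensors of order $p-b$, in disjoint sets of entries. Theorem \ref{t:product}, applied to each of them, gives
\begin{equation}\label{eq:CP}
\FD(W_p)\ge r(d-1)(p-b),\qquad\VC(W_p)\ge r(d-1)\beta(p-b).
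\end{equation}
Conversely, we obtain a dense subset of $\im W_p$ by requiring $w_{a,i}$ to have leading coordinate $1$ for $i>1$. This leaves $K=r(p(d-1)+1)$ parameters in $p$ groups. So $\FD(W_p)\le K$, and Theorem \ref{t:entropy} applies by Remark \ref{r:closure}. In this case we even get a second term: both $\VC$ and $\PD$ equal
\[pr(d-1)\bigl(\log p+\log\log p+O(1)\bigr).\]

\emph{Reduction to blocks.} For the other families, fix $\epsilon>0$. We will find families $B$ and $B'$, independent of $p$, and integers $m$ and $D'$, such that for large $p$:
\begin{enumerate}[(a)]
\item $B^{\otimes m}\preceq W_p$;
\item the hypotheses of Proposition \ref{p:blocks} hold for $B'$, $m$ and $D'$;
\item $K_+-K_-\le\epsilon p$, where $K_+=m\FD(B')+D'$ and $K_-=m(\FD(B)-1)$.
\end{enumerate}
Theorem \ref{t:product} and Propositions \ref{p:beta} and \ref{p:blocks} then give $K_-\le\FD(W_p)\le K_+$ and
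\[(1-o(1))K_-\log p\le\VC(W_p)\le\PD(W_p)\le(1+o(1))K_+\log p.\]
Since $W_p$ contains the rank one tensors, $\FD(W_p)\ge p$. So the theorem follows on letting $\epsilon\to0$.

\emph{Lattice families.} Fix $b\ge1$ with $d^b\ge r$, and a large integer $\ell$. Let $B=B'$ be the network on a cube of side $\ell$, with its outgoing bonds regarded as legs. Place $m=\lfloor n/(\ell+2b)\rfloor^\nu$ disjoint cubes of side $\ell+2b$ in the lattice, and call the central cube of side $\ell$ in each a block.

Every bond leaving a block continues in a straight line through $b$ vertices of the larger cube, and these lines are disjoint. Make each line a reader (Lemma \ref{l:reader}). Pin every bond that neither touches a block nor belongs to a reader. Let each remaining core be $1$ at the all-zero index and $0$ elsewhere. Every entry of $B^{\otimes m}$ is now an entry of $W_p$, which proves (a).

The tensor $W_p$ is multilinear in the block tensors and the cores outside the blocks. This gives (b), with $D'\le(p-m\ell^\nu)dr^{2\nu}$. Finally, $K_+-K_-=D'+m$ and $m/p\to(\ell+2b)^{-\nu}$. So (c) holds if $\ell$ is large enough.

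\emph{The hierarchical Tucker family.} Let $\ell$ be a large power of $2$, and put $m=p/(2\ell)$. A subtree with $\ell$ leaves, with its top bond left open, defines a family of $d^\ell\times r$ matrices $Y(\theta)$. Put
\[B'(\theta_1,\theta_2)=(Y(\theta_1),Y(\theta_2)),\qquad B(\theta_1,\theta_2)=Y(\theta_1)Y(\theta_2)^T.\]
The $2m$ subtrees form $m$ sibling pairs. Give the parent of each pair the core $I\otimes e_0$, and let each higher core be $1$ at the all-zero index and $0$ elsewhere. This proves (a). There are fewer than $2m$ cores above the subtrees, so (b) holds with $D'\le2mr^3$.

Let $s$ be the largest rank of $Y(\theta)$, and let $\Omega'$ be the set on which $B$ has rank $s$. This set is open and semialgebraic. It is nonempty because $YY^T$ has the same rank as $Y$. On $\Omega'$ the product determines the column spaces of both factors, so the fibers of the multiplication map $B'(\Omega')\to B(\Omega')$ have dimension at most $2sr\le2r^2$. Hence $\FD(B')\le\FD(B)+2r^2$. It follows that $K_+-K_-\le5r^3m$, and (c) holds if $\ell$ is large enough.
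\end{proof}

\begin{remark}\label{r:gauge}
For lattice families, $\FD$ is comparable to the number of parameters, $N\sim pdr^{2\nu}$. In the block $B$, let slice $0$ of every core be the product of the identity matrices along the $\nu$ axes. Every entry of every other slice is then an entry of $B$. So $\FD(B)\ge(d-1)r^{2\nu}\ell^\nu$, and $\FD(W_p)\ge(1-1/d-o(1))N$.

For trains and rings this is sharp, as is well known (cf.\ \cite{HRS}). Write $A_i^s$ for the slices of core $i$, and put $G_1=I$ and $G_i=A_2^0\cdots A_i^0$. For generic cores, replace $A_i^s$ by $G_{i-1}A_i^sG_i^{-1}$ for $1<i<p$, and $A_p^s$ by $G_{p-1}A_p^s$. The tensor is unchanged, and now $A_i^0=I$ for $1<i<p$. Hence $\FD(W_p)\sim p(d-1)r^2$.
\end{remark}

\section{Bounds that are uniform in the ranks}\label{s:uniform}

\begin{theorem}\label{t:uniform}
Let $p,d\ge2$ and $r\ge1$. Up to absolute constant factors, both $\VC$ and $\PD$ equal
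\begin{enumerate}[(a)]
\item $pdr\log p$ for the CP family, if $r\le d^{\lfloor p/2\rfloor}$;
\item $r^p+pdr\log p$ for the Tucker family, if $r\le d$;
\item $qdr^2\log(2q)$ for the tensor train, if $q=p-2\lceil\log_dr\rceil\ge1$;
\item $pdr^2\log p$ for the tensor train and the tensor ring, if $r\le d^{\lfloor p/3\rfloor}$.
\end{enumerate}
\end{theorem}

When $r$ is exponential in $p$, there is room for only boundedly many readers, and the splitting of Section \ref{s:main} yields no logarithm. Lemma \ref{l:chain} below covers that range by a packing argument, at the cost of the sharp constant.

\begin{proof}
(a) The bound \eqref{eq:CP} holds for all $d$ and $r$ with $b<p$, and here $b\le p/2$. Theorem \ref{t:entropy} gives the upper bound.

(b) The family contains the CP family of rank $r$ and a linear space of dimension $r^p$, which gives the lower bound. In Theorem \ref{t:entropy} we have $N=r^p+pdr$, and the chain rule for entropy gives $H\le1+(pdr/N)\log p$.

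(c) The case $r=1$ is part of (a). Otherwise put $b=\lceil\log_dr\rceil$. For the lower bound, turn the first and last $b$ cores into readers and apply Lemma \ref{l:chain}. For the upper bound, replace each of these two groups of cores by a free $d^b\times r$ matrix. This gives a larger family with $q+2$ cores of size at most $dr^2$, to which Theorem \ref{t:entropy} applies.

(d) Here $q\ge p/3$, and pinning one bond turns a ring into a train. Use (c) and Theorem \ref{t:entropy}.
\end{proof}

\begin{lemma}\label{l:chain}
Let $d\ge2$ and $q,r\ge1$. The family $(A_1^{s_1}\cdots A_q^{s_q})_{s_1,\dots,s_q<d}$, whose parameters are the $r\times r$ matrices $A_i^s$, has VC dimension at least $c\,qdr^2\log(2q)$, with $c>0$ absolute.
\end{lemma}

\begin{proof}
For $r=1$, use Theorem \ref{t:product}. Taking $A_i^s=I$ for $i>1$ shows that $\VC\ge dr^2$, which settles bounded $q$. So assume that $r\ge2$ and that $q$ exceeds a large absolute constant.

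We use only parameters whose slices are orthogonal matrices. Write $\|Y\|^2=\tr(Y^TY)/r$. Fix one such parameter $\tilde A$, and let the slices of $A$ be independent and Haar distributed. Define
\[Q_0=I,\qquad Y_i^s=(A_i^s)^TQ_{i-1}\tilde A_i^s,\qquad Q_i=\frac1d\sum_sY_i^s.\]
The cosine of the angle between the two tensors is $\rho=\tr(Q_q)/r\le\|Q_q\|$. Each $Q_i$ has operator norm at most $1$, and
\[\|Q_{i-1}\|^2-\|Q_i\|^2=\frac1d\sum_s\|Y_i^s-Q_i\|^2\ge\frac1{2d}\sum_{0\le j<\lfloor d/2\rfloor}\|Y_i^{2j+1}-Y_i^{2j}\|^2.\]
There are $n=q\lfloor d/2\rfloor\ge qd/3$ pairs $(i,j)$, and their squared distances sum to at most $2d$. Put $\eta=\sqrt{12/q}$. Call a pair \emph{close} if $\|Q_{i-1}\|\ge1/2$ and $\|Y_i^{2j+1}-Y_i^{2j}\|\le\eta$. Since $\|Q_i\|$ is nonincreasing, $\rho\ge1/2$ forces at least $n/2$ pairs to be close.

Reveal the slices in order, and condition on those before $A_i^{2j+1}$. For $(i,j)$ to be close we need $\|Q\|\ge1/2$ and $\|OQ-C\|\le\eta$, where $Q=Q_{i-1}$ and $C$ are fixed and $O$ is Haar distributed. Such a $Q$ has at least $k=\lceil r/5\rceil$ singular values that are at least $1/4$. If $u_1,\dots,u_k$ are corresponding left singular vectors, then
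\[\sum_{a\le k}|Ou_a-c_a|^2\le16r\eta^2\le80k\eta^2\]
for certain fixed vectors $c_a$. So $|Ou_a-c_a|\le13\eta$ for at least $k/2$ indices $a$.

Given its predecessors, $Ou_a$ is uniform on a unit sphere of dimension $r-a\ge r/2$. A ball of radius $\tau$ covers a fraction at most $(2\tau)^{r-a}$ of that sphere. Hence the conditional probability that $(i,j)$ is close is at most
\[2^k(26\eta)^{rk/4}\le(104\eta)^{r^2/20}.\]
A union bound over the set of close pairs now gives, for large $q$,
\[\Pr[\rho\ge1/2]\le2^n(104\eta)^{nr^2/40}\le q^{-qdr^2/300}.\]

This holds for every $\tilde A$. So a maximal set of such tensors with pairwise cosines less than $1/2$ has at least $q^{qdr^2/300}$ elements. Any two of them give opposite signs to a standard Gaussian input with probability greater than $1/3$. By Haussler's theorem \cite{Haussler}, a class of VC dimension $v$ has at most $e(v+1)(2e/\epsilon)^v$ members that pairwise disagree with probability greater than $\epsilon$. Apply this with $\epsilon=1/3$, on the inputs where none of the chosen tensors vanishes.
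\end{proof}

\section{Entries of tensor trains retain the logarithm}\label{s:entries}

In tensor completion the inputs are standard basis tensors, so that each output is one entry of $W$. Write $\VC^{\mathrm{ent}}(W)$ for the largest size of a shattered batch of such inputs. A lower bound on it also applies to models whose inputs range over all rank one tensors.

\begin{theorem}\label{t:entries}
Let $W_p$ be the tensor train family, where $d,r\ge2$ may depend on $p$ and $\log r=p^{o(1)}$. Then
\[\VC^{\mathrm{ent}}(W_p)\sim p(d-1)(r^2-1)\log p.\]
\end{theorem}

\begin{proof}
For the upper bound we may use generic cores, normalized as in Remark \ref{r:gauge}. Scaling a slice by a positive number does not change the sign of any entry. So we may assume that each remaining interior slice has corner entry $\pm1$. There are at most $2^{pd}$ choices of these signs, and $K=(p-2)(d-1)(r^2-1)+2dr$ real parameters are left. If $M\ge K$ entries are shattered, Warren's bound gives $2^M\le2^{pd+1}(4epM/K)^K$. Since $pd=O(K)$, we get $M\le(1+o(1))K\log p$.

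For the lower bound, put $b=\lceil\log(rp^2)\rceil$, and pin bonds so as to cut out $m=\lfloor p/(b^2+4b)\rfloor$ blocks of length $b^2+4b$. The leftover cores contribute a factor $1$. We have $mb^2\sim p$ and $\log m\sim\log p$.

By Proposition \ref{p:beta}, the model family on $m$ variables shatters $M=\lfloor m\log m\rfloor<d^b$ points when $p$ is large. Only the order of the numbers in each coordinate matters. So we may take all $t_i\in\{0,\dots,M\}$ and all $x_i>0$.

Let $L=\sum_{\alpha\ne0}e_\alpha e_0^T$, so that $L^2=0$. Each block begins with a reader of length $b$, followed by $b$ cores with slices $I-sd^jL$, for $0\le j<b$. By choosing the leg indices, these $2b$ cores can produce the row vector $e_0^T$, and also $(e_\alpha-te_0)^T$ for any $\alpha\ne0$ and $t\in\{0,\dots,M\}$. The block ends with the mirror image of these cores.

Each of the $b^2$ middle cores has slice $0$ equal to $I$. Each of its other slices $X$ depends on its own positive variables $x_{\alpha\gamma}$, $(\alpha,\gamma)\ne(0,0)$, through
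\[X_{00}=1,\qquad X_{0\gamma}=x_{0\gamma}\ \ (\gamma\ne0),\qquad X_{\alpha\gamma}=x_{\alpha\gamma}X_{0\gamma}\ \ (\alpha\ne0).\]
Select $X$ at one middle core and $I$ at the others. The entries of the block then include
\[e_0^TX(e_\gamma-te_0)=x_{0\gamma}-t,\qquad(e_\alpha-te_0)^TXe_\gamma=X_{0\gamma}(x_{\alpha\gamma}-t).\]
Thus each block has $k=b^2(d-1)(r^2-1)$ free variables. For each variable $x$ and each $t$, a fixed entry of the block has the sign of $x-t$. Entries of $W_p$ are products of entries of the blocks. As in the proof of Theorem \ref{t:product}, we obtain $kM$ shattered entries.
\end{proof}

We close with two problems that these arguments do not settle. The proof above uses the bonds to manufacture the thresholds $t$, and we do not know how to do this in the CP format.

\begin{question}
For fixed $d\ge2$ and $r\ge3$, does $\VC^{\mathrm{ent}}$ of the CP family grow faster than linearly in $p$?
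\end{question}

Corollary \ref{c:anygraph} gives the order of the pseudodimension on every graph when the cores are bounded. Our proof of the leading constant, however, needs small separators and does not apply to expanders. We expect the constant to be the same.

\begin{conjecture}
For every sequence of tensor networks with $|V|\to\infty$, cores of bounded size, and a leg of dimension at least $2$ at each vertex,
\[\PD\sim\FD\cdot\log|V|.\]
\end{conjecture}

\end{document}
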